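# Information sets as stopped rollouts: a short proof of the PCVI theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Lu, Schuurmans and Boutilier that policy-class value iteration (PCVI) converges, finds an optimal policy in a greedy policy class, and runs in polynomial time given bounded VC-dimension and a consistency oracle. The proof follows one parameter vector through the algorithm. A single induction shows that its table entry describes a *stopped rollout*: the information set consists of the action choices made along the way, and the value is the expected reward collected. Convergence and optimality can be read off from this formula, with no algebra of partitions, refinement argument or convergence theory for value iteration. We also obtain sharper bounds. The partitions are final after $n$ sweeps, where $n$ is the number of states, and an array representation halves the exponent in the cost of a sweep.

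## 1 Introduction

A function approximator restricts which greedy policies a reinforcement learner can express. Q-learning and value iteration ignore this restriction when they maximize separately at each successor state. Lu, Schuurmans and Boutilier [4] named the resulting error *delusional bias* and designed PCVI to remove it. The algorithm attaches to each value an *information set*, the set of parameters for which that value is valid. Their main theorem [4, Theorem 1] asserts that PCVI is convergent, optimal within the policy class, and efficient. Later work addressed delusion by search and penalization [7] and by policy gradients [1].

The only proof of the theorem known to us is the original one [4, Appendix A.6], which works with whole partitions of the parameter space. It establishes algebraic laws for combining partitions and shows that each sweep refines the previous one. It then shows that refinement cannot resume once it pauses, and counts cells to force a pause. Finally, it recognizes policy evaluation within the stabilized cells and invokes the convergence theory of value iteration.

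In this paper, we replace these stages by one closed-form description of the tables, valid after every backup. Our main contribution is the resulting proof, given in Appendix A.1. Its only substantial outside ingredient is the Sauer–Shelah lemma, which is used, as in [4], just to count policies. A second contribution is quantitative. If there are $K$ admissible policies, the original argument allows about $nK$ sweeps for the partitions to settle, whereas ours gives $n$. We also lower the cost of a sweep, repairing a miscount in the original runtime argument.

Several of the ideas have earlier sources. The link between PCVI and policy evaluation, the view of PCVI as enumerating policies, and the policy count are in [4]. VC-dimension was used earlier for planning in restricted policy classes [3]. Describing variants of value iteration by stopping times is due to van Nunen and Wessels [8]; see also [2] on probabilistic interpretations of Gauss–Seidel iteration. We list policies by extending consistent assignments, as in the search tree of [7]. What we add is that one stopping time describes both a value and its information set, so the partitions need no separate theory.

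## 2 Preliminaries

Consider an MDP with a set $S$ of $n$ states, actions $A=\{1,\dots,m\}$ with $m\ge2$, transition kernel $p$, rewards $|R(s,a)|\le R_{\max}$, discount $\gamma\in[0,1]$ and initial state $s_0$. Each $\theta\in\Theta$ gives a function $f_\theta:S\times A\to\mathbb R$ and a greedy policy $\pi_\theta(s)=\operatorname{argmax}_a f_\theta(s,a)$. As in [4], ties go to the smallest action. The *admissible* policies form the set $G(\Theta)=\{\pi_\theta:\theta\in\Theta\}$. We write $K=|G(\Theta)|$ and $[s\mapsto a]=\{\theta:\pi_\theta(s)=a\}$.

**Rollouts:** Let $\mathrm{Succ}(s,a)$ be the set of states over which a backup sums. It may be the support of $p(\cdot\mid s,a)$ or all of $S$, and the proof is the same for both. A *rollout* of $\pi$ from $(s,a)$ is an infinite sequence $\omega=(x_0,u_0,x_1,u_1,\dots)$ with $(x_0,u_0)=(s,a)$ and, for $t\ge1$,

$$x_t\in\mathrm{Succ}(x_{t-1},u_{t-1}),\qquad u_t=\pi(x_t).$$

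Put $r_t=R(x_t,u_t)$. With expectations taken under $p$, the values of $\pi$ are $Q^\pi(s,a)=\mathbb E\sum_{t\ge0}\gamma^tr_t$ and $V^\pi(s)=Q^\pi(s,\pi(s))$. All admissible policies and starting pairs satisfy the tail bound

$$\mathbb E\sum_{t\ge k}\gamma^t|r_t|\;\le\;\delta_k:=R_{\max}H\,(1-1/H)^k. \tag{1}$$

For $\gamma<1$ this is a geometric series, with *horizon* $H=1/(1-\gamma)$. For $\gamma=1$ we assume, as the definition of $Q^\pi$ requires, that the returns of admissible policies converge almost surely. Then (1) holds with $H$ a maximum expected episode length (Appendix A.2).

**Tables:** A *table* $h$ assigns real values to finitely many disjoint non-empty subsets of $\Theta$. These are its *cells*, or information sets, and they form $\mathsf{dom}(h)$. Scalars act on the values. The table $h_1\oplus h_2$ gives each non-empty intersection $X_1\cap X_2$ of cells the value $h_1(X_1)+h_2(X_2)$.

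The oracle $\mathsf{Witness}$ takes up to $nm$ constraints of the form $[s\mapsto a]$ and returns a parameter satisfying all of them, if one exists. Its worst-case time $w$ includes reading the input, so $w\ge nm$. Arithmetic operations and array accesses have unit cost.

**Algorithm 1** PCVI [4]. Empty cells are always discarded.

1. $\mathtt Q[sa]\leftarrow$ the cell $\Theta$ with value $0$, for all $s,a$
2. $\mathtt{ConQ}[sa]\leftarrow$ the cell $[s\mapsto a]$ with value $0$, for all $s,a$
3. $\mathtt{ConQ}[s]\leftarrow\bigcup_a\mathtt{ConQ}[sa]$, for all $s$
4. **repeat**
5. &emsp;**for all** $s,a$ **do**
6. &emsp;&emsp;$\mathtt Q[sa]\leftarrow R(s,a)+\gamma\bigoplus_{s'\in\mathrm{Succ}(s,a)}p(s'\mid s,a)\,\mathtt{ConQ}[s']$
7. &emsp;&emsp;$\mathtt{ConQ}[sa]\leftarrow\mathtt Q[sa]$ with every cell intersected with $[s\mapsto a]$
8. &emsp;&emsp;$\mathtt{ConQ}[s]\leftarrow\bigcup_{a'}\mathtt{ConQ}[sa']$
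9. **until** $\mathtt Q$ converges
10. Take a cell $X^*$ of $\mathtt{ConQ}[s_0]$ of largest value $q^*$, set $\theta^*\leftarrow\mathsf{Witness}(X^*)$, and **return** $\pi_{\theta^*}$ and $q^*$

We call lines 6–8 a *backup*, and one iteration of the outer loop a *sweep*. Backups are made in place, in any order within a sweep.

## 3 Information sets as stopped rollouts

Seen from a single parameter $\theta$, a backup just attaches one more step to the front of a rollout of $\pi_\theta$. This gives a formula for every table entry.

**Proposition 1** (Closed form). *Fix $\theta\in\Theta$ and a moment between backups at which $k\ge0$ sweeps are complete. For every $(s,a)$, exactly one cell $X$ of $\mathtt Q[sa]$ contains $\theta$. Moreover, there is a bounded stopping time $\tau\ge k$ on the rollouts $\omega$ of $\pi_\theta$ from $(s,a)$ such that*

$$X=\bigcap_{\omega}\ \bigcap_{1\le t\le\tau(\omega)}[x_t\mapsto u_t],\qquad\quad \mathtt Q[sa](X)=\mathbb E\sum_{0\le t<\tau}\gamma^tr_t. \tag{2}$$

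An empty intersection means $\Theta$. As $\tau$ grows, the intersection soon runs out of new states to constrain, and the sum tends to $Q^{\pi_\theta}(s,a)$.

### 3.1 A two-state illustration

Suppose $\pi_\theta$ takes action $a$ at $s$, earning $r$ and moving to $s'$, and takes $a'$ at $s'$, earning $r'$ and moving back. Let $\mathrm{Succ}$ be the support of $p$, and back up $(s,a)$ before $(s',a')$. The entries containing $\theta$ evolve as follows.

| Sweep | Table | $\tau$ | Cell | Value |
|---|---|---|---|---|
| 1 | $\mathtt Q[sa]$ | 1 | $[s'\mapsto a']$ | $r$ |
| 1 | $\mathtt Q[s'a']$ | 2 | $[s\mapsto a]\cap[s'\mapsto a']$ | $r'+\gamma r$ |
| 2 | $\mathtt Q[sa]$ | 3 | $[s\mapsto a]\cap[s'\mapsto a']$ | $r+\gamma r'+\gamma^2r$ |

From here on, only the values change. Updating in place lets $\tau$ run ahead of the sweep count. With random transitions it can run ahead by different amounts on different branches, which is why (2) uses a stopping time.

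## 4 The PCVI theorem

Let $\mathcal G$ be the class of comparison functions

$$g_\theta(s,a,a')=\mathbf 1[f_\theta(s,a)>f_\theta(s,a')],\qquad a\ne a',\quad\theta\in\Theta.$$

Put $d=\mathsf{VCDim}(\mathcal G)$ and $N=\binom m2n$. The following is [4, Theorem 1], with explicit rates.

**Theorem 2** (PCVI Theorem). *Algorithm 1 satisfies the following.*

*(a) (Convergence and correctness) For all $s,a,\theta$, a unique $X\in\mathsf{dom}(\mathtt Q[sa])$ contains $\theta$, and after $k$ sweeps*

$$|\mathtt Q[sa](X)-Q^{\pi_\theta}(s,a)|\le\delta_k.$$

*The partitions do not change after sweep $n$. Thus $\mathtt Q$ converges, and in the limit $\mathtt Q[sa](X)=Q^{\pi_\theta}(s,a)$.*

*(b) (Optimality and non-delusion) For the limiting tables,*

$$q^*=V^{\pi_{\theta^*}}(s_0)=\max_{\pi\in G(\Theta)}V^\pi(s_0).$$

*If line 10 is run after $k$ sweeps, then $\pi_{\theta^*}$ is $2\delta_k$-optimal in $G(\Theta)$ and $q^*$ is within $\delta_k$ of its value. For all large $k$, this policy is exactly optimal.*

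*(c) (Runtime bound) Given $\mathsf{Witness}$, every sweep can be performed in time $O(nmN^dw)$, and hence in time $O(nmN^{2d}(m-1)w)$. After $\max\{n,\lceil H\ln(R_{\max}H/\varepsilon)\rceil\}$ sweeps, the partitions are final and all values are within $\varepsilon$ of their limits. For fixed $d$, the total time is polynomial in $n$, $m$, $w$, $H$ and $\log(R_{\max}/\varepsilon)$.*

**Corollary 3.** *For fixed $d$, the limiting tables can be computed exactly in time polynomial in $n$, $m$ and $w$ alone, using $n$ sweeps and one linear system per admissible policy.*

**The meaning of convergence:** The statement in [4] suppresses the dependence on horizon and accuracy, which its proof inherits from ordinary value iteration. This dependence cannot be removed for Algorithm 1. Even with one state, the values may change forever, and constant accuracy may require $H/2$ sweeps (Appendix A.3). Corollary 3 provides an exact version with no such dependence.

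**The cost of a sweep:** The argument in [4] implements $\oplus$ by testing all pairs of cells, and counts $m-1$ uses of $\oplus$ per backup. Line 6 sums over states, however, so there can be $n-1$ uses. For that implementation the published bound holds with $n$ in place of $m-1$, and the extra oracle calls do occur (Appendix A.3). We meet the bound as published, and improve it, by storing the same tables as arrays indexed by policies. This is a worst-case improvement: pairwise testing can still be cheaper when the tables have far fewer than $K$ cells.

## 5 Conclusion

Every entry in a PCVI table records the action choices and expected reward of a stopped rollout. The values converge because the tail of the return vanishes. The information sets converge because every reachable state can be reached in $n$ steps. In the end, the cell containing $\theta$ consists of exactly those parameters whose policies agree with $\pi_\theta$ on the states its rollouts can reach. This makes precise the remark in [4] that the number of cells depends on reachability. We have not treated the sampled algorithm PCQL, whose analysis also involves stochastic approximation.

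## A Appendix: proofs and examples

### A.1 Proofs for PCVI

*Proof of Proposition 1.* Let $\pi=\pi_\theta$. We induct on the number of backups, writing $X_{sa}$, $q_{sa}$ and $\tau_{sa}$ for the cell, value and stopping time at $(s,a)$. Initially these are $\Theta$, $0$ and $0$.

We have $\theta\in[s'\mapsto a']$ exactly when $a'=\pi(s')$. So by lines 2–3 and 7–8, exactly one cell of $\mathtt{ConQ}[s']$ contains $\theta$, namely $[s'\mapsto\pi(s')]\cap X_{s'\pi(s')}$, and its value is $q_{s'\pi(s')}$. Line 6 therefore produces exactly one cell containing $\theta$, and performs the updates

$$X_{sa}\leftarrow\bigcap_{s'}\big([s'\mapsto\pi(s')]\cap X_{s'\pi(s')}\big),\qquad q_{sa}\leftarrow R(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\,q_{s'\pi(s')},$$

where $s'$ ranges over $\mathrm{Succ}(s,a)$. The rollouts from $(s,a)$ are precisely the sequences $(s,a,\omega')$ with $\omega'$ a rollout from one of these pairs $(s',\pi(s'))$. Substituting the induction hypothesis into both updates thus gives (2), with

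$$\tau_{sa}(s,a,\omega')\leftarrow1+\tau_{s'\pi(s')}(\omega').$$

Once all stopping times are at least $j$, every later backup produces one that is at least $j+1$. Each sweep backs up every pair, so all stopping times are at least $k$ from the end of sweep $k$ onward. $\square$

*Proof of Theorem 2.* **Part (a):** Uniqueness is part of Proposition 1. Since $\tau\ge k$, (2) and (1) give

$$|\mathtt Q[sa](X)-Q^{\pi_\theta}(s,a)|=\Big|\mathbb E\sum_{t\ge\tau}\gamma^tr_t\Big|\le\delta_k.$$

Let $D$ be the set of states that occur at a time $t\ge1$ on some rollout of $\pi_\theta$ from $(s,a)$. By cutting out loops, each of them occurs on some rollout at a time $1\le t\le n$. For $k\ge n$, formula (2) therefore reads

$$X=\bigcap_{x\in D}[x\mapsto\pi_\theta(x)],$$

which does not depend on $k$. Every cell contains some $\theta$, so the partitions are final.

**Part (b):** After $k$ sweeps, let $v(\theta)$ be the value of the cell of $\mathtt{ConQ}[s_0]$ containing $\theta$. It is copied from $\mathtt Q[s_0\,\pi_\theta(s_0)]$, so by (a) it is within $\delta_k$ of $V^{\pi_\theta}(s_0)$. Line 10 gives $q^*=v(\theta^*)=\max_\theta v(\theta)$. Hence, for every $\theta$,

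$$V^{\pi_\theta}(s_0)-\delta_k\;\le\;q^*\;\le\;V^{\pi_{\theta^*}}(s_0)+\delta_k.$$

The limiting tables satisfy the same inequalities with $0$ in place of $\delta_k$. Since $G(\Theta)$ is finite, every $2\delta_k$-optimal policy in it is optimal once $k$ is large.

**Part (c):** The Sauer–Shelah lemma [5, 6] states that a class of Boolean functions of VC-dimension at most $d$ has at most $\sum_{i\le d}\binom Ni\le N^d+1$ restrictions to any $N$ points. At $s$, the greedy rule prefers $a$ to a smaller action $a'$ exactly when $g_\theta(s,a,a')=1$. So $\pi_\theta$ is determined by $g_\theta$ on the $N$ triples with $a>a'$, and $K\le N^d+1$.

List $G(\Theta)$ once, as follows. Starting from the empty assignment, take the states one at a time. Extend each surviving assignment by each action, and keep the extensions that $\mathsf{Witness}$ accepts. The survivors at each stage are exactly the restrictions of admissible policies, so there are at most $K$ of them. After at most $nmK$ calls we have every admissible policy, each with a witness. Charge this work, and the initialization, to the first sweep.

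By (2), the cell containing $\theta$ depends only on $\pi_\theta$. We can therefore store each table with one row per policy, holding an integer cell label and a value.

- For $\oplus$, add the values and pair the labels in each row. The pairs that occur are exactly the non-empty intersections. Renumber them from $1$ by radix sort, in time $O(K)$.
- For line 7, keep the rows with $\pi(s)=a$.
- For line 8, copy row $\pi$ from $\mathtt Q[s\,\pi(s)]$, pair its label with $\pi(s)$, and renumber, in total time $O(K+m)$.

A backup takes time $O(nK+m)$. Including the listing, a sweep takes time

$$O\big(nm(Kw+nK+m)\big)=O(nmN^dw).$$

The number of sweeps follows from (a) and $\delta_k\le R_{\max}He^{-k/H}$. $\square$

The last display is the only place where the proof uses $w\ge nm$. For $d\ge1$ the published bound follows even without that convention, because $nK+m=O(N^{2d})$.

*Proof of Corollary 3.* After $n$ sweeps the cells are final, and it remains to write $Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}p(s'\mid s,a)V^\pi(s')$ in each row $\pi$. Obtain $V^\pi$ by Gaussian elimination from $(I-\gamma P_\pi)V^\pi=R_\pi$, where $P_\pi$ and $R_\pi$ are the transition matrix and reward vector of $\pi$. For $\gamma<1$ this system is nonsingular. For $\gamma=1$, $V^\pi$ vanishes on recurrent states (Appendix A.2), and the system restricted to transient states is nonsingular. The additional time is $O(K(n^3+n^2m))$. $\square$

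### A.2 The tail bound without discounting

Let $\gamma=1$, with any terminal state modelled as absorbing and reward-free. If $x$ is recurrent under an admissible $\pi$, the rollout from $(x,\pi(x))$ almost surely revisits $x$ infinitely often. Its return converges, so $R(x,\pi(x))=0$.

Let $T$ be the first time $t\ge1$ at which $x_t$ is recurrent. Almost surely $r_t=0$ for all $t\ge T$, and $\mathbb ET<\infty$ because the chain is finite. Let $H$ be the maximum of $\mathbb ET$ over the finitely many admissible policies and starting pairs. For $e_k=\mathbb E\max(T-k,0)$, the Markov property gives

$$e_k\le H\Pr(T>k)=H(e_k-e_{k+1}).$$

Thus $e_{k+1}\le(1-1/H)e_k$, and $e_0\le H$. The left side of (1) is at most $R_{\max}e_k$, which proves (1).

### A.3 Two examples on the runtime claim

These examples support the remarks in Section 4 and are not used in the proof.

**Convergence is asymptotic:** Take one state, $0<\gamma<1$, and reward $1-\gamma$ for every action. After $k$ sweeps, the cell of $\mathtt Q[s\,\pi_\theta(s)]$ containing $\theta$ has value $1-\gamma^k$, which changes at every sweep. Since $1-\gamma^k\le k/H$, coming within $1/2$ of the limit takes at least $H/2$ sweeps. Here $H$ can grow while $n$, $m$, $d$ and $w$ stay fixed.

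**Testing all pairs of cells:** Each table has at most $K$ cells, so this implementation makes at most $(n-1)K^2+K$ oracle calls per backup. A sweep then takes time $O(nm\cdot N^{2d}\cdot nw)$.

To see that the factor $n$ is needed in the number of calls, take $S=\{1,\dots,n\}$, $m=2$, $\Theta=\mathbb R$, uniform transitions, $f_\theta(s,1)=0$ and $f_\theta(s,2)=\theta-s$. Each comparison is monotone in $\theta$, so any two comparisons take at most three joint values. Hence $d=1$, $N=n$ and $K=n+1$. By (2), after one sweep every cell fixes the action at every state, so each $\mathtt{ConQ}[s]$ has $n+1$ cells. Every later sweep tests $2n(n-1)(n+1)^2$ pairs, which is of order $n^4$, whereas the published bound allows for $O(n^3)$ calls of cost $w$. The array representation makes $O(n^2)$ calls over the entire run.
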